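# The Price of Teaching with Imperfect Knowledge of the Learning Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

A machine teacher chooses examples using a model of its learner, and this model is rarely exact. Devidze et al. (2020) showed that a teacher whose estimate of the learner's prior has multiplicative distortion $\kappa$ reaches error $\kappa\epsilon$ with no more examples than an informed teacher needs for error $\epsilon/\kappa$. They also showed that the guarantee collapses if the learning rate is misestimated. We determine how many examples are needed to match the informed teacher with no change in the error threshold. If the informed teacher uses $k$ examples and only the prior is uncertain, the worst-case answer is exactly $\lceil\kappa k\rceil$. If the learning rate is also uncertain, in an interval of logarithmic width $\Gamma$, the answer is $\Theta(\kappa k\min\{k,1+\sqrt{\Gamma k}\})$. A teacher who is told only when to stop attains these bounds up to constant factors, without knowing $k$ or $\epsilon$. The upper bounds make no assumption on the data, and the lower bounds hold for all randomized teachers.

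## 1 Introduction

In machine teaching, a teacher who knows a target concept looks for a small set of examples that conveys it to a learner [Goldman and Kearns, 1995]. The best set depends on what the learner believes initially and on how strongly it reacts to evidence. For a human learner, both quantities have to be estimated.

Devidze et al. [2020] analyzed the *plug-in* teacher, who optimizes as though its estimates were correct. Their Theorem 1 says that this teacher tolerates multiplicative noise in the prior. The guarantee loses twice: the learner's error may exceed the target, and the size is compared with the optimum for a stricter target. That optimum can be arbitrarily larger than the original one, and they remark that a direct size comparison usually requires assumptions on the data. Their Theorem 2 says that arbitrarily small noise in the learning rate can defeat the plug-in teacher. They suggest letting the learner's actual progress decide when to stop, but do not analyze this remedy.

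### 1.1 Our approach and contributions

We keep their task, learner model, noise models and benchmark, and ask: *if an informed teacher needs $k$ examples, how many does an imperfectly informed teacher need to give the same guarantee?* Let $\kappa\ge1$ measure the noise in the prior and $\Gamma\ge0$ the uncertainty about the learning rate (Section 2).

- We strengthen their Theorem 1. The same plug-in teaching set is within a factor $\kappa$ of optimal, up to an additive $\kappa$, at the accuracy it actually achieves. With a budget of $\lceil\kappa k\rceil$ examples, plug-in optimization matches every set of $k$ examples (Section 3).
- We extend the guarantee to simultaneous noise in the prior and the learning rate. One set of $O(\kappa k\min\{k,1+\sqrt{\Gamma k}\})$ examples matches the best $k$ examples for every learner consistent with the teacher's knowledge. In particular, $O(\kappa k^2)$ examples suffice with no knowledge of the rate. The bound does not depend on the number of hypotheses, the number of instances or the accuracy (Section 4.1).
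- We show that the suggested remedy works. With a stopping signal, an unknown rate costs only a factor 4 under their shifted-threshold criterion (Section 4.2).
- We prove that $\lceil\kappa k\rceil$ is exactly optimal and that the joint bound is optimal up to an absolute constant (Section 4.3).

### 1.2 Related work on robust machine teaching

The learner model and its submodular surrogate go back to Singla et al. [2014], whose guarantee assumes a known learner and also shifts the error threshold. To our knowledge, the bounds of Devidze et al. [2020] are the best available for this model when the dynamics are misspecified. Dasgupta et al. [2019] and Cicalese et al. [2020] teach black-box learners by observing their predictions, which is much richer feedback than a stopping signal. Yeo et al. [2019] teach gradient learners with different learning rates. Telle et al. [2026] study learners whose consistency checks err with probabilities known to the teacher.

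Outside teaching, Cuong et al. [2016] study misspecified priors in active learning, with an error term that depends on the perturbation. Krause et al. [2008] enlarge the budget logarithmically to match the best worst-case value of a finite family of submodular objectives. We instead match the separate optimum of each objective in a continuum. Three of our tools are standard: doubling for size-competitive incremental solutions [Chrobak et al., 2008], random subsampling of submodular functions (cf. [Feige et al., 2011]), and approximating a convex function by subdividing its domain and its slopes (cf. [Rote, 1992]).

## 2 Problem Formulation

### 2.1 Teaching task

Let $\mathcal Z$ be a finite set of examples with binary labels. Let $\mathcal H$ be a finite hypothesis class containing a target $h^*$ that labels all of $\mathcal Z$ correctly. Write $D_h\subseteq\mathcal Z$ for the examples that $h$ labels incorrectly, and $\mathrm{err}(h)=|D_h|/|\mathcal Z|$. Teaching sets are subsets of $\mathcal Z$, so examples are not repeated.

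### 2.2 Learner model

A learner is a pair $(Q_0,\eta)$, where $Q_0$ is a distribution on $\mathcal H$ with $Q_0(h^*)>0$ and $\eta\in(0,1]$ is a learning rate. After seeing $S\subseteq\mathcal Z$, its scores and expected error are
$$Q(h|S)=Q_0(h)(1-\eta)^{|S\cap D_h|},\qquad \mathrm{Err}(S)=\frac{\sum_h Q(h|S)\,\mathrm{err}(h)}{\sum_h Q(h|S)},$$
with the convention $0^0=1$.

### 2.3 Teaching with perfect knowledge

Define the surrogate objective $F$ and the residual $\Phi$ by
$$F(S)=\sum_h\big(Q_0(h)-Q(h|S)\big)\mathrm{err}(h),\qquad \Phi(S)=\frac{\sum_h Q(h|S)\,\mathrm{err}(h)}{Q_0(h^*)}.$$
The function $F$ is monotone and submodular, and $F(S)=Q_0(h^*)(\Phi(\emptyset)-\Phi(S))$. Since $Q(h^*|S)=Q_0(h^*)$, we have $\mathrm{Err}(S)\le\Phi(S)$.

The benchmark $\mathrm{OPT}_\epsilon$ is a smallest set with $\Phi(S)\le\epsilon$. This is the optimization problem of Devidze et al. [2020], rearranged. We put $|\mathrm{OPT}_\epsilon|=\infty$ if no such set exists.

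### 2.4 Teaching with imperfect knowledge

The teacher knows $\mathcal Z$, $\mathcal H$ and $h^*$. About the learner, it has an estimate $\widetilde Q_0$, tolerances $\delta_1\in[0,1)$ and $\delta_2\ge0$, and an interval $[\eta_-,\eta_+]\subseteq[0,1]$ with $\eta_+>0$.

**Definition 1 (admissible).** A learner $(Q_0,\eta)$ is *admissible* if $\eta\in[\eta_-,\eta_+]$ and
$$(1-\delta_1)Q_0(h)\le\widetilde Q_0(h)\le(1+\delta_2)Q_0(h)\quad\text{for all }h\in\mathcal H.$$

We measure the imperfection by
$$\kappa=\frac{1+\delta_2}{1-\delta_1},\qquad \Gamma=\ln\frac{1-\eta_-}{1-\eta_+}\in[0,\infty],$$
where $\Gamma=0$ if $\eta_-=\eta_+$. For integers $k\ge1$, let
$$L(k)=\max\big\{1,\ \min\{k,\lceil\sqrt{\Gamma k}\,\rceil\}\big\}.$$

Replacing $Q_0$ by $\widetilde Q_0$ defines $\widetilde F$, $\widetilde\Phi$ and the plug-in teaching set $\widetilde{\mathrm{OPT}}_\epsilon$. At any common learning rate, Definition 1 gives
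$$\Phi(S)/\kappa\le\widetilde\Phi(S)\le\kappa\,\Phi(S).\tag{1}$$
For a known rate, Theorem 1 of Devidze et al. [2020] states that
$$\mathrm{Err}(\widetilde{\mathrm{OPT}}_\epsilon)\le\kappa\epsilon\qquad\text{and}\qquad|\widetilde{\mathrm{OPT}}_\epsilon|\le|\mathrm{OPT}_{\epsilon/\kappa}|.\tag{2}$$

We use two notions of success that leave the threshold unchanged. The first is entirely offline.

**Definition 2 ($k$-dominant).** A set $T\subseteq\mathcal Z$ is *$k$-dominant* if $\Phi(T)\le\Phi(S)$ for every admissible learner and every $S$ with $|S|\le k$.

A $k$-dominant set satisfies $\mathrm{Err}(T)\le\epsilon$ for every admissible learner and every $\epsilon$ with $|\mathrm{OPT}_\epsilon|\le k$. Its supersets are also $k$-dominant.

**Definition 3 (curriculum).** A *curriculum* is an ordering of $\mathcal Z$ fixed before teaching starts. Its *stopping time* $\tau_\epsilon$ is the length of the shortest prefix $P$ with $\mathrm{Err}(P)\le\epsilon$, or $\infty$ if there is none.

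A teacher whose only feedback is a signal that the learner has reached error $\epsilon$ is exactly a curriculum, possibly a random one.

## 3 Imperfect Knowledge about the Prior

We begin with a known learning rate, which is the setting of (2).

**Theorem 1.** *Suppose $\eta_-=\eta_+$. The following hold for every task and every admissible learner.*

1. *Let $T=\widetilde{\mathrm{OPT}}_\epsilon$ be any plug-in teaching set, and let $\epsilon'=\Phi(T)$. Then $\mathrm{Err}(T)\le\epsilon'\le\kappa\epsilon$ and $|T|\le|\mathrm{OPT}_{\epsilon/\kappa}|$. Moreover,*
$$|T|<\kappa\,\big(|\mathrm{OPT}_{\epsilon'}|+1\big).$$
2. *For every $k\ge1$, any maximizer of $\widetilde F$ among sets of size at most $\lceil\kappa k\rceil$ is $k$-dominant.*
3. *There is a single curriculum, depending only on the teacher's knowledge, such that for all $\epsilon\ge0$,*
$$\tau_\epsilon\le\big(1+\sqrt{\kappa+1}\big)^2\,|\mathrm{OPT}_\epsilon|.$$

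All proofs are in the appendices. Part 1 contains (2) and adds a comparison at equal accuracy, for the same teacher and under the same assumptions. Theorem 4 will show that the budget in part 2 cannot be reduced by even one example. It also shows that the ratio $\kappa+O(\sqrt\kappa)$ in part 3 has the optimal leading term.

The idea is to apply the noise bounds only to the progress that two sets do *not* share. If $T$ is an optimal set of size $m$ and $|S|\le k\le m$, then $T$ adds at least $m/k$ times as much to $S$ as $S$ adds to $T$. Once $m/k\ge\kappa$, no admissible reweighting can reverse this comparison.

## 4 Imperfect Knowledge about the Prior and the Learning Rate

### 4.1 Matching the informed teacher

Misestimating the rate distorts a score by a factor that is exponential in the number of examples, so it cannot be absorbed into $\kappa$. A different teacher nevertheless has a guarantee for every task.

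**Theorem 2.** *For every task and every interval $[\eta_-,\eta_+]$, the following hold.*

1. *For every $k\ge1$, there is a $k$-dominant set of size at most $30\lceil\kappa k\rceil L(k)$.*
2. *There is a single curriculum such that, for every admissible learner and every $\epsilon$ with $k=|\mathrm{OPT}_\epsilon|\in[1,\infty)$, we have $\tau_\epsilon\le480\,\kappa k\,L(k)$.*

The proof first truncates the objective so that every marginal gain is, up to a common factor, a polynomial in $1-\eta$ with nonnegative coefficients and degree at most $k$. Controlling such polynomials at $O(L(k))$ suitable rates controls them at all rates within a constant factor. Two greedy sweeps on each of $O(L(k))$ subintervals then remove that factor.

### 4.2 Teaching to a known threshold

If $\epsilon$ is known and the benchmark may be shifted as in (2), the learning rate matters very little.

**Theorem 3.** *For every task and every $\epsilon\ge0$, there is a curriculum, built with no knowledge of $\eta$, such that $\tau_\epsilon\le4\,|\mathrm{OPT}_{\epsilon/\kappa^2}|$ for every admissible learner.*

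For an exact prior, the benchmark here is $|\mathrm{OPT}_\epsilon|$ itself.

### 4.3 Limitations of every teacher

A randomized teacher is a distribution over sets or curricula. It may depend on the teacher's knowledge, and in the next theorem also on $k$ and $\epsilon$.

**Theorem 4.** *Fix $\delta_1\in(0,1)$, $\delta_2>0$, an interval $[\eta_-,\eta_+]$, integers $k,N\ge1$, and $\zeta>0$. For each statement below, there are a task, a distribution $\widetilde Q_0$ and an $\epsilon>0$ for which it holds.*

1. *For every random set $T$ with $|T|<\kappa k$, some admissible learner has $|\mathrm{OPT}_\epsilon|\le k$ and $\Pr[\mathrm{Err}(T)\le\epsilon]\le\zeta$.*
2. *For every random set $T$ with $|T|\le\kappa kL(k)/24$, some admissible learner has $|\mathrm{OPT}_\epsilon|\le k$ and $\Pr[\mathrm{Err}(T)\le\epsilon]\le1/2$.*
3. *One admissible learner has $|\mathrm{OPT}_\epsilon|=1$. Another has $|\mathrm{OPT}_\epsilon|<\infty$, but has error above $\epsilon$ on every set of fewer than $N$ examples.*

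*Parts 1 and 2 also bound the probability that a random curriculum stops within the stated number of examples.*

Parts 1 and 2 match Theorems 1 and 2. Part 3 shows that a teacher who is given only $\epsilon$, with neither a budget nor a stopping signal, cannot guarantee error $\epsilon$ with a size bounded by any function of $|\mathrm{OPT}_\epsilon|$.

These results also show that the two kinds of noise interact. Suppose that $\epsilon$ is known and a stopping signal is available. Noise in the prior alone then costs a constant factor (Theorem 1), and so does noise in the rate alone (Theorem 3). Any fixed positive amounts of both, with $\Gamma<\infty$, cost a factor of order $\sqrt k$.

For a teacher who is given only a budget, the factor $\sqrt k$ remains even if the prior is exact and a constant-factor loss in error is allowed.

**Theorem 5.** *Let $\delta_1=\delta_2=0$, $0<\eta_-<\eta_+<1$ and $C\ge1$. There is a $c>0$ such that, for all sufficiently large $k$, some task and prior have the following property. For every random set $T$ with $|T|\le ck^{3/2}$, there is an admissible rate for which*
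$$\Pr\Big[\mathrm{Err}(T)>C\min_{|S|\le k}\Phi(S)\Big]\ge\frac12.$$

By Theorem 2, the exponent $3/2$ is optimal.

## 5 Conclusions

We determined the worst-case number of examples needed to compensate fully for imperfect knowledge of the learning dynamics. The answer is exact for a noisy prior, and tight up to an absolute constant when the rate is uncertain too. Like the plug-in teacher, our teachers solve combinatorial problems exactly, and we do not claim polynomial running time. The lower bounds use small thresholds and highly non-uniform priors, so particular tasks may be easier. We did not treat limited labels or noisy feature maps.

## References

- M. Chrobak, C. Kenyon, J. Noga, and N. E. Young. Incremental medians via online bidding. *Algorithmica*, 50(4):455–478, 2008.
- F. Cicalese, S. Filho, E. Laber, and M. Molinaro. Teaching with limited information on the learner's behaviour. In *ICML*, 2020.
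- N. V. Cuong, N. Ye, and W. S. Lee. Robustness of Bayesian pool-based active learning against prior misspecification. In *AAAI*, 2016.
- S. Dasgupta, D. Hsu, S. Poulis, and X. Zhu. Teaching a black-box learner. In *ICML*, 2019.
- R. Devidze, F. Mansouri, L. Haug, Y. Chen, and A. Singla. Understanding the power and limitations of teaching with imperfect knowledge. In *IJCAI*, 2020. arXiv:2003.09712.
- U. Feige, V. S. Mirrokni, and J. Vondrák. Maximizing non-monotone submodular functions. *SIAM Journal on Computing*, 40(4), 2011.
- S. A. Goldman and M. J. Kearns. On the complexity of teaching. *Journal of Computer and System Sciences*, 50(1):20–31, 1995.
- A. Krause, H. B. McMahan, C. Guestrin, and A. Gupta. Robust submodular observation selection. *JMLR*, 9, 2008.
- G. Rote. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing*, 48, 1992.
- A. Singla, I. Bogunovic, G. Bartók, A. Karbasi, and A. Krause. Near-optimally teaching the crowd to classify. In *ICML*, 2014.
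- J. A. Telle, B. Håvardstun, and J. Hernández-Orallo. Teaching and learning under deductive errors. arXiv:2605.13384, 2026.
- T. Yeo, P. Kamalaruban, A. Singla, A. Merchant, T. Asselborn, L. Faucon, P. Dillenbourg, and V. Cevher. Iterative classroom teaching. In *AAAI*, 2019.

## A Proof of Theorem 1

For a set function $f$, write $f(A|B)=f(A\cup B)-f(B)$. We repeatedly use the identity
$$f(T)-f(S)=f(T|S)-f(S|T).\tag{3}$$

**Lemma 1.** *Let $\chi_h$, for $h\in\mathcal H$, be monotone set functions, and let $Q_0$ be an admissible prior. Put $f=\sum_hQ_0(h)\chi_h$ and $\widetilde f=\sum_h\widetilde Q_0(h)\chi_h$. If $\widetilde f(T|S)\ge\kappa\widetilde f(S|T)$, then $f(T)\ge f(S)$. A strict hypothesis gives a strict conclusion.*

*Proof.* All the terms $\chi_h(T|S)$ and $\chi_h(S|T)$ are nonnegative. By (3) and Definition 1,
$$f(T)-f(S)\ge\frac{\widetilde f(T|S)}{1+\delta_2}-\frac{\widetilde f(S|T)}{1-\delta_1}.\qquad\square$$

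Taking $\chi_h(S)=\mathrm{err}(h)(1-(1-\eta)^{|S\cap D_h|})$ shows that the lemma applies to $F$ and $\widetilde F$.

**Lemma 2.** *Let $f$ be monotone and submodular, let $S,T\subseteq\mathcal Z$, and let $m\ge\max\{1,|T|\}$ be an integer.*

*(a) For each integer $0\le j\le m$, some $U\subseteq T$ with $|U|\le j$ satisfies $f(U|S)\ge\frac jm f(T|S)$.*

*(b) If $T$ maximizes $f$ among sets of size at most $m$, and $|S|\le k\le m$, then $f(S|T)\le\frac km f(T|S)$.*

*Proof.* (a) If $|T|\le j$, take $U=T$. Otherwise, add the elements of $T$ to $S$ in uniformly random order. The expected increments sum to $f(T|S)$, and they are nonincreasing by submodularity and symmetry. The first $j$ therefore sum to at least $\frac j{|T|}f(T|S)$, and some outcome attains this value.

(b) Take $j=m-k$ in (a). Since $|S\cup U|\le m$,
$$f(T)-f(S)\ge f(U|S)\ge(1-k/m)f(T|S).$$
Now apply (3). $\square$

**Proof of the first part.** By (1), $\epsilon'\le\kappa\widetilde\Phi(T)\le\kappa\epsilon$. Also by (1), $\mathrm{OPT}_{\epsilon/\kappa}$, if it exists, is feasible for the plug-in problem. These two observations recover (2).

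For the new bound, let $S=\mathrm{OPT}_{\epsilon'}$, $k=|S|$ and $m=|T|$. Suppose that $m\ge\kappa(k+1)$. Apply Lemma 2(a) to $\widetilde F$ with $j=m-k-1$. The set $S\cup U$ is smaller than $T$, so it is infeasible for the plug-in problem. Hence $\widetilde F(S\cup U)<\widetilde F(T)$, and
$$\widetilde F(T)-\widetilde F(S)>\Big(1-\frac{k+1}m\Big)\widetilde F(T|S).$$
By (3), $\widetilde F(S|T)<\frac{k+1}m\widetilde F(T|S)\le\widetilde F(T|S)/\kappa$. Lemma 1 gives $F(T)>F(S)$. Thus $\epsilon'=\Phi(T)<\Phi(S)\le\epsilon'$, a contradiction.

**Proof of the second part.** Apply Lemma 2(b) to $\widetilde F$ with $m=\lceil\kappa k\rceil$, and then apply Lemma 1.

**Proof of the third part.** Let $\mu=1/\sqrt{\kappa+1}$, $t_0=0$ and $P_0=\emptyset$. For $j\ge1$, set
$$b_j=\lfloor\mu t_{j-1}\rfloor+1,\qquad t_j=t_{j-1}+b_j.$$
Let $B_j$ maximize $\widetilde F(\cdot|P_{j-1})$ among sets of size at most $b_j$, and put $P_j=P_{j-1}\cup B_j$. By monotonicity, we may take $B_j$ to consist of $b_j$ new examples, or of all remaining examples if fewer are left. The curriculum lists $B_1,B_2,\dots$ in order.

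Let $S=\mathrm{OPT}_\epsilon$ and $k=|S|$. We may assume $1\le k<\infty$. The sequence $b_j$ is nondecreasing and unbounded. Let $i$ be the last index with $b_i<k$, or $0$ if there is none. Let $q$ be the first index with $t_q\ge t_i+\kappa k$.

For $i<j\le q$, Lemma 2(b) applied to $\widetilde F(\cdot|P_{j-1})$ gives
$$\widetilde F(B_j|P_{j-1}\cup S)\ge\frac{b_j}k\widetilde F(S|P_j)\ge\frac{b_j}k\widetilde F(S|P_q).$$
The left sides telescope to at most $\widetilde F(P_q|S)$. Hence $\widetilde F(P_q|S)\ge\kappa\widetilde F(S|P_q)$. By Lemma 1, $\Phi(P_q)\le\Phi(S)\le\epsilon$, so $\tau_\epsilon\le t_q$.

If $i\ge1$, then $\mu t_{i-1}<b_i\le k-1$. In all cases, therefore, $t_i\le(k-1)(1+1/\mu)$. It follows that
$$t_q\le(1+\mu)t_{q-1}+1\le(1+\mu)(t_i+\kappa k)+1\le(1+\mu)\Big(\kappa+1+\frac1\mu\Big)k.$$
The last expression equals $(1+\sqrt{\kappa+1})^2k$. $\square$

## B Proof of Theorem 2

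Fix $k\ge1$, and write $m=\lceil\kappa k\rceil$ and $L=L(k)$. For the first part we may assume $\Gamma>0$, since Theorem 1 covers $\Gamma=0$.

Parametrize rates by $\eta=1-e^{-\gamma}$. We first treat $\gamma\in[a,b]$, where $0\le a<b<\infty$ and $b-a\le\Gamma$. Define the truncated objective
$$f_\gamma(A)=\sum_h\widetilde Q_0(h)\,\mathrm{err}(h)\big(1-e^{-\gamma\min\{|A\cap D_h|,\,k\}}\big).$$
Its marginal gains are $f_\gamma(\{z\}|A)=\eta\,G_\gamma(z|A)$. Here $G_\gamma(z|A)=0$ for $z\in A$, and otherwise
$$G_\gamma(z|A)=\sum_{h:\ z\in D_h,\ |A\cap D_h|<k}\widetilde Q_0(h)\,\mathrm{err}(h)\,e^{-\gamma|A\cap D_h|}.$$
This quantity is nonnegative and nonincreasing in $A$, so $f_\gamma$ is monotone and submodular. As a function of $\gamma$, it belongs to the class
$$\mathcal P=\Big\{\gamma\mapsto\sum_{i=0}^kp_ie^{-i\gamma}\ :\ p_0,\dots,p_k\ge0\Big\}.$$
Every nonzero member of $\mathcal P$ is positive and log-convex. Put
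$$M_\gamma(A)=\max_zG_\gamma(z|A),\qquad\rho(\gamma)=\min_{|A|\le2m}M_\gamma(A).$$
By submodularity,
$$f_\gamma(U|A)\le|U|\,\eta\,M_\gamma(A).\tag{4}$$
The function $\rho$ is continuous and nonincreasing, and $\rho(\gamma)e^{k\gamma}$ is nondecreasing. Indeed, members of $\mathcal P$ have these properties, and finite maxima and minima preserve them. Also, $\rho$ is either positive everywhere or identically zero.

**Lemma 3.** *Suppose $\rho>0$. There are at most $3L$ points of $[a,b]$, called nodes, and a cover of $[a,b]$ by at most $2L$ closed subintervals $I$, each with a function $\ell_I(\gamma)=c_Ie^{-s_I\gamma}>0$, such that:*

*(i) $\ell_I\le\rho$ on $I$;*

*(ii) if $P\in\mathcal P$ and $P\le\rho$ at every node, then $P\le3\ell_I$ on $I$.*

*Proof.* For $s\in[0,k]$, let $x(s)$ minimize $\ln\rho(\gamma)+s\gamma$ over $[a,b]$. The monotonicity properties of $\rho$ allow the choices $x(0)=b$ and $x(k)=a$. Adding the optimality inequalities for two values of $s$ shows that $x(s)$ is nonincreasing. By construction,
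$$\lambda_s(\gamma):=\rho(x(s))\,e^{-s(\gamma-x(s))}\le\rho(\gamma)\quad\text{on }[a,b].$$

*Case $L=k$.* Take the nodes $x(0),x(1),\dots,x(k)$, and let $P$ be as in (ii). Each $\gamma\in[a,b]$ lies in $[x(s+1),x(s)]$ for some integer $0\le s<k$.

Since $\gamma\le x(s)$, the terms of $P(\gamma)$ with $i\le s$ sum to at most $P(x(s))e^{s(x(s)-\gamma)}\le\lambda_s(\gamma)$. Since $\gamma\ge x(s+1)$, the terms with $i\ge s+1$ similarly sum to at most $\lambda_{s+1}(\gamma)$. Hence $P\le2\max\{\lambda_0,\dots,\lambda_k\}$ on $[a,b]$.

Each $\ln\lambda_s$ is affine, so the set on which $\lambda_s$ attains this maximum is a closed interval or is empty. Take these intervals, with $\ell_I=\lambda_s$. There are at most $k+1\le2L$ nodes and at most as many intervals.

*Case $L<k$.* Now $L^2\ge\Gamma k$. Let $\varphi$ be the greatest convex minorant of $\ln\rho$ on $[a,b]$. For $0\le j\le L$, put $s_j=jk/L$ and $y_j=a+j(b-a)/L$.

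The affine minorant $\ln\lambda_{s_j}$ touches $\ln\rho$ at $x(s_j)$. Therefore $\varphi(x(s_j))=\ln\rho(x(s_j))$, and $x(s_j)$ minimizes $\varphi(\gamma)+s_j\gamma$. As for any convex envelope of a continuous function on a compact interval, each point $(y_j,\varphi(y_j))$ is a convex combination of two points on the graph of $\ln\rho$.

Take as nodes the abscissae of these two points for $0<j<L$, together with all the $x(s_j)$. This gives at most $3L-1$ nodes. Call the $x(s_j)$ and the $y_j$ *cut points*. By log-convexity, any $P$ as in (ii) satisfies $P\le e^\varphi$ at every cut point.

The cut points divide $[a,b]$ into at most $2L-1$ intervals. Let $I=[u,v]$ be one of them. Then $v-u\le\Gamma/L$, and $I\subseteq[x(s_{j+1}),x(s_j)]$ for some $j$. By convexity, $\varphi(\gamma)+s_j\gamma$ is nonincreasing on $I$, while $\varphi(\gamma)+s_{j+1}\gamma$ is nondecreasing there. For $\gamma\in I$, it follows that
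$$0\le\varphi(\gamma)-\varphi(v)-s_j(v-\gamma)\le\frac kL(v-\gamma)\le1.$$
Set $\ell_I(\gamma)=\exp(\varphi(v)+s_j(v-\gamma))$. Then $\ell_I\le e^\varphi\le\rho$ on $I$, which proves (i). Also $e^\varphi\le e\,\ell_I$ on $I$. The convex function $P/\ell_I$ is thus at most $e$ at $u$ and at $v$, and hence on all of $I$. This proves (ii). $\square$

**Lemma 4.** *Let $I=[u,v]\subseteq[a,b]$ and $\ell(\gamma)=ce^{-s\gamma}>0$. Suppose that $\ell(\gamma)\le\rho(\gamma)$ and $M_\gamma(A)\le3\ell(\gamma)$ for all $\gamma\in I$. Then there is a set $T\supseteq A$ with $|T\setminus A|\le12m$ such that*
$$f_\gamma(T|S)\ge\frac mk\,f_\gamma(S|T)\quad\text{for all }\gamma\in I\text{ and }|S|\le k.\tag{5}$$

*Proof.* Starting from $A$, perform two sweeps, one after the other. Let $U$ denote the current set.

In the *left sweep*, call a pair $(z,x)\in\mathcal Z\times I$ eligible if $G_{\gamma'}(z|U)\ge\ell(\gamma')/2$ for all $\gamma'\in[u,x]$. Choose an eligible pair with the largest $x$, and add $z$ to $U$. The maximum is attained by continuity and finiteness of $\mathcal Z$. Repeat for $6m$ steps, ending early if no pair is eligible.

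The *right sweep* is the same, with $[x,v]$ in place of $[u,x]$ and the smallest $x$ in place of the largest. Let $T$ be the final set.

Fix $\gamma\in I$ and $S$ with $|S|\le k$. Write $f=f_\gamma$ and $w=\eta\,\ell(\gamma)$.

*Case 1: $M_\gamma(T)\le\ell(\gamma)/2$.* Extend $S$ by $m$ greedy steps for $f$, and let $Y$ be the set of added examples. Every intermediate set has size at most $k+m\le2m$. Each step therefore gains at least $\eta\rho(\gamma)\ge w$. By monotonicity, submodularity and (4),
$$mw\le f(Y|S)\le f(T|S)+f(Y|T)\le f(T|S)+mw/2.$$
So $f(T|S)\ge mw/2$. By (4), $f(S|T)\le kw/2$. This proves (5).

*Case 2: $G_\gamma(z|T)>\ell(\gamma)/2$ for some $z$.* The function $\gamma'\mapsto G_{\gamma'}(z|T)/\ell(\gamma')$ is convex, so it cannot take values below $1/2$ on both sides of $\gamma$. Suppose it is at least $1/2$ throughout $[u,\gamma]$. The other possibility is handled in the same way by the right sweep.

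Gains do not increase as the set grows. Hence $(z,\gamma)$ was eligible at every step of the left sweep. That sweep therefore ran for all $6m$ steps, and each chosen pair had $x\ge\gamma$. Each step increased $f$ by at least $w/2$, so $f(T)\ge f(A)+3mw$.

By (4), $f(S|A)\le3kw$. This gives both $f(S)\le f(A)+3kw$ and $f(S|T)\le3kw$. Consequently,
$$f(T)-f(S)\ge3(m-k)w\ge\Big(\frac mk-1\Big)f(S|T).$$
Now (5) follows from (3). $\square$

**Proof of the first part.** Suppose first that $\rho>0$. At each node $\gamma$ from Lemma 3, choose a set attaining the minimum in the definition of $\rho(\gamma)$. Let $A$ be the union of these sets, so that $|A|\le6Lm$.

For every $z$, the function $G_\gamma(z|A)$ belongs to $\mathcal P$ and is at most $\rho$ at every node. Lemma 3 gives $M_\gamma(A)\le3\ell_I(\gamma)$ on each interval $I$. Lemma 4 then supplies a set $T_I\supseteq A$ satisfying (5) on $I$. The union $T=\bigcup_IT_I$ has size at most
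$$6Lm+2L\cdot12m=30Lm.$$

If instead $\rho\equiv0$, some set $A$ of size at most $2m$ has $G_\gamma(z|A)=0$ for all $z$ and $\gamma$. Then (5) holds with $I=[a,b]$ and $T=T_I=A$.

Now take an admissible learner with $\gamma\in I$, and let $|S|\le k$. Let $f^\circ$ be $f_\gamma$ with $Q_0$ in place of $\widetilde Q_0$. By (5) and Lemma 1, $f^\circ(T_I)\ge f^\circ(S)$. Truncation can only lower the objective, and it has no effect on sets of size at most $k$. Hence
$$F(T)\ge F(T_I)\ge f^\circ(T_I)\ge f^\circ(S)=F(S).$$

If $\eta_+<1$, take $a=-\ln(1-\eta_-)$ and $b=-\ln(1-\eta_+)$ to finish. If $\eta_+=1$, keep this $a$ and let $b\to\infty$ through integers. Since $\mathcal Z$ is finite, one set $T$ occurs for infinitely many $b$. It works for all admissible $\eta<1$, and for $\eta=1$ by continuity of $F$ in $\eta$.

**Proof of the second part.** List the dominant sets from the first part for the budgets $1,2,4,\dots$, up to the first power of two that is at least $|\mathcal Z|$. Skip repeated examples and append any unused ones.

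Let $2^q$ be the least power of two with $2^q\ge k$. The prefix containing the sets for budgets up to $2^q$ is $k$-dominant. We have $2^q<2k$, the function $L$ is nondecreasing, and $L(2k)\le2L(k)$. The length of this prefix is therefore at most
$$\sum_{j=0}^q30\cdot2\kappa2^j\cdot2L(k)\le480\,\kappa kL(k).\qquad\square$$

## C Proof of Theorem 3

We show the rate as a subscript. For each $S$, the function $\widetilde\Phi_\eta(S)$ is continuous and nonincreasing in $\eta\in[0,1]$.

For $j=1,2,4,\dots$, let $\eta_j$ be the least rate in $[0,1]$ at which some set of size at most $j$ has $\widetilde\Phi_{\eta_j}\le\epsilon/\kappa$. Let $T_j$ be such a set, or $\emptyset$ if there is no such rate. Form a curriculum from $T_1,T_2,T_4,\dots$ as in the preceding proof.

Consider a learner with rate $\eta$ and $k=|\mathrm{OPT}_{\epsilon/\kappa^2}|$. We may assume $1\le k<\infty$. Let $j$ be the least power of two with $j\ge k$. By (1), $\widetilde\Phi_\eta(\mathrm{OPT}_{\epsilon/\kappa^2})\le\epsilon/\kappa$, so $\eta_j\le\eta$. Hence
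$$\Phi_\eta(T_j)\le\kappa\widetilde\Phi_\eta(T_j)\le\kappa\widetilde\Phi_{\eta_j}(T_j)\le\epsilon.$$
A prefix of length at most $2j-1<4k$ contains $T_j$, and so has error at most $\epsilon$. $\square$

## D Proof of Theorem 4

We describe hard instances by distinct nonempty sets $D_1,D_2,\ldots\subseteq\mathcal Z$ with weights $w_i>0$, together with finitely many *scenarios*. A scenario consists of a positive rate $\eta\in[\eta_-,\eta_+]$ and multipliers $\xi_i\in[1,\kappa]$. It defines the nonincreasing set function
$$\Psi(S)=\sum_i\xi_iw_i(1-\eta)^{|S\cap D_i|}.$$

**Lemma 5.** *Suppose that $\delta_1$ and $\delta_2$ are both positive or both zero. There is a task with the following property. For all sufficiently small $\sigma>0$, there are a distribution $\widetilde Q_0$ and an admissible learner for each scenario, such that $\Phi(S)/\sigma$ and $\mathrm{Err}(S)/\sigma$ both tend to $\Psi(S)$ as $\sigma\to0$.*

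*Moreover, given $\theta>0$, one can choose $\sigma$ and $\epsilon>0$ so that, in every scenario and for every $S$,*
$$\Psi(S)\le\theta\iff\Phi(S)\le\epsilon\iff\mathrm{Err}(S)\le\epsilon.$$

*Proof.* Let $h^*$ label every example $+1$, and let $h_i$ err exactly on $D_i$. Put
$$\widetilde Q_0(h_i)=\frac{(1+\delta_2)\,\sigma w_i}{\mathrm{err}(h_i)},\qquad Q_0(h_i)=\frac{\xi_i\,\sigma w_i}{\mathrm{err}(h_i)},$$
and assign the remaining mass to $h^*$.

The ratio $\widetilde Q_0(h_i)/Q_0(h_i)$ lies in $[1-\delta_1,1+\delta_2]$. The ratio at $h^*$ tends to $1$, and it equals $1$ when $\delta_1=\delta_2=0$. So the learners are admissible for small $\sigma$. Both $\Phi(S)$ and $\mathrm{Err}(S)$ have numerator $\sigma\Psi(S)$ and a denominator tending to $1$.

There are finitely many scenarios and sets. Choose $\theta'>\theta$ below every value of $\Psi$ that exceeds $\theta$. Then take $\epsilon=\sigma\theta'$ with $\sigma$ sufficiently small. $\square$

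**Lemma 6.** *Let $g\ge2$ and $p\ge1$ be integers, and let $\alpha>0$ satisfy $2\alpha(g-1)/p<\Gamma$. There are rates $\eta_0,\dots,\eta_{g-1}\in(\eta_-,\eta_+)$ and positive numbers $c_0,\dots,c_{g-1}$ such that $u_{ij}:=c_i(1-\eta_j)^{ip}$ satisfies*
$$u_{ij}=u_{jj}\,e^{-\alpha(i-j)^2}.$$

*Proof.* Put $\gamma_j=\gamma_0-2\alpha j/p$ and $\eta_j=1-e^{-\gamma_j}$. The $\gamma_j$ span less than $\Gamma$, so $\gamma_0$ can be chosen to place all the rates in $(\eta_-,\eta_+)$. With $c_i=\exp(\gamma_0ip-\alpha i^2)$, we obtain $\ln u_{ij}=\alpha j^2-\alpha(i-j)^2$. $\square$

**Construction for the first two parts.** Write $L=L(k)$. Take $g=1$ for the first part and $g=\lceil L/3\rceil$ for the second.

If $g=1$, set $p=0$, $\eta_0=\eta_+$ and $c_0=u_{00}=1$. If $g\ge2$, then
$$g-1\le(L-1)/3\le\tfrac13\min\{k,\sqrt{\Gamma k}\}.$$
In this case, set $p=\lfloor k/(2(g-1))\rfloor\ge k/(4(g-1))$. Then $2(g-1)/p\le8(g-1)^2/k<\Gamma$, so Lemma 6 applies with $\alpha=1$. In both cases, let $r=k-(g-1)p\ge k/2$.

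The ground set is the disjoint union of:

- a base $B=\{z_1,\dots,z_{(g-1)p}\}$;
- groups $E_0,\dots,E_{g-1}$, each of size $n\ge\max\{5\kappa k,\ \kappa k^2/\zeta\}$;
- a filler set $E_*$ of size $n'$.

For each $z\in E_i$ with $0\le i<g$, create the error set $\{z_1,\dots,z_{ip}\}\cup\{z\}$ with weight $c_i$. For each $z\in E_*$, create the error set $\{z\}$ with weight $W/n'$. The values of $W$ and $n'$ are chosen below.

A scenario is a pair $(j,R)$ with $0\le j<g$, $R\subseteq E_j$ and $|R|=r$. Its rate is $\eta_j$. The multiplier is $\kappa$ for the error sets created by $R$, $\xi^{(j)}$ for those created by $E_*$, and $1$ for the rest.

The filler makes one threshold serve all scenarios. Let $V_j>0$ be the contribution of the non-filler sets to $\Psi(B\cup R)$ in scenario $(j,R)$. It does not depend on $R$. Put
$$V=\max_jV_j,\qquad W=\frac V{\kappa-1},\qquad\xi^{(j)}=1+\frac{V-V_j}W\in[1,\kappa].$$
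Choose $n'$ so large that $\kappa W/n'\le u_{jj}/(5g)$ for all $j$.

In every scenario, $\Psi(B\cup R)=V+W=:\theta$. Apply Lemma 5 with this $\theta$. Since $|B\cup R|=k$, each resulting learner has $|\mathrm{OPT}_\epsilon|\le k$.

Each example outside $B$ belongs to exactly one error set, and each error set contains exactly one such example. Hence, in scenario $(j,R)$,
$$\Psi(T\cup B)=\Psi(B)-\eta_ju_{jj}\sum_{z\in T\setminus B}v(z).$$
Here $v(z)=e^{-(i-j)^2}+(\kappa-1)\mathbf 1[z\in R]$ for $z\in E_i$, and $0\le v(z)\le1/(5g)$ for $z\in E_*$.

Taking $T=R$ gives $\theta=\Psi(B)-\eta_ju_{jj}\kappa r$. Since $\Psi(T)\ge\Psi(T\cup B)$, Lemma 5 yields
$$\mathrm{Err}(T)\le\epsilon\ \Longrightarrow\ \sum_{z\in T\setminus B}v(z)\ge\kappa r.\tag{6}$$

Draw $(j,R)$ uniformly and independently of $T$. It suffices to bound the success probability for this random scenario, because the same bound then holds for some fixed scenario.

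**Proof of the first part.** Here $g=1$ and $r=k$. If $|T|<\kappa k$ and $T\cap R=\emptyset$, the sum in (6) is at most $|T|<\kappa r$. Success therefore requires $T\cap R\ne\emptyset$. This has probability at most $\kappa k\cdot k/n\le\zeta$.

**Proof of the second part.** We have $\sum_{d\in\mathbb Z}e^{-d^2}<1.8$. Hence every $z\notin B$ satisfies
$$\mathbb E[v(z)]\le\frac{1.8+\kappa r/n}g\le\frac2g.$$
Suppose $|T|\le t$. By (6) and Markov's inequality, the success probability is at most
$$\frac{2t}{g\kappa r}\le\frac{12\,t}{\kappa kL}.$$
The right side equals $1/2$ for $t=\kappa kL/24$.

In both parts, $\mathrm{Err}(T)\le\epsilon$ is equivalent to $\Psi(T)\le\theta$, so it is preserved when examples are added. The claims about curricula follow by taking $T$ to be the longest prefix within the stated size.

**Proof of the third part.** Let $\eta=\eta_+$. Take $n\ge\max\{2,1/\eta\}$ examples, each forming a singleton error set of weight $1$, and let $\theta=n-\eta$. There are two scenarios, both with rate $\eta$. All multipliers equal $1$ in the first, and all equal $\xi=\min\{\kappa,1+\eta\}>1$ in the second. Apply Lemma 5.

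In the first scenario, $\Psi(S)=n-\eta|S|$, so $|\mathrm{OPT}_\epsilon|=1$.

In the second, $\Psi(S)=\xi(n-\eta|S|)$. The threshold is attainable, because $\Psi(\mathcal Z)\le(1-\eta^2)n\le\theta$. However, $\Psi(S)\le\theta$ forces $|S|\ge n(1-1/\xi)$. This is at least $N$ for large $n$. $\square$

## E Proof of Theorem 5

Choose $\alpha>0$ and an integer $r\ge1$ such that
$$\sum_{d\in\mathbb Z\setminus\{0\}}e^{-\alpha d^2}\le\frac1{8C},\qquad(1-\eta_-)^r\le\frac1{8C}.$$
Put
$$g=1+\Big\lfloor\sqrt{\Gamma k/(9\alpha)}\Big\rfloor,\qquad p=\Big\lfloor\frac k{2(g-1)}\Big\rfloor,\qquad n=\Big\lfloor\frac k{2r}\Big\rfloor.$$
For large $k$, we have $g\ge2$, $p\ge k/(4(g-1))$ and $n\ge k/(4r)$. Then $2\alpha(g-1)/p\le8\Gamma/9<\Gamma$, so Lemma 6 applies.

Let $B=\{z_1,\dots,z_{(g-1)p}\}$. For each $0\le i<g$, create $n$ error sets of weight $c_i$. Each consists of $\{z_1,\dots,z_{ip}\}$ together with $r$ private examples that belong to no other error set. Let $E_i$ be the $nr$ private examples of group $i$. Scenario $j$ has rate $\eta_j$ and all multipliers equal to $1$.

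The set $S_j=B\cup E_j$ has at most $k$ elements. In scenario $j$,
$$\Psi(S_j)=nu_{jj}\Big((1-\eta_j)^r+\sum_{i\ne j}e^{-\alpha(i-j)^2}\Big)\le\frac{nu_{jj}}{4C}.$$

If $|T|\le gn/4$, then at least half of the indices $j$ satisfy $|T\cap E_j|\le n/2$. For such a $j$, at least $n/2$ error sets of group $j$ have no private example in $T$. Each of them contributes at least $u_{jj}$ to $\Psi(T)$ in scenario $j$. Therefore
$$\Psi(T)\ge nu_{jj}/2\ge2C\,\Psi(S_j)>0.$$

By Lemma 5, for sufficiently small $\sigma$ this implies $\mathrm{Err}(T)>C\,\Phi(S_j)$ for all such pairs $(T,j)$. Averaging over $j$ shows that, for any random $T$ of size at most $gn/4$, some rate $\eta_j$ makes this event occur with probability at least $1/2$. Finally, $gn/4\ge ck^{3/2}$ with $c=\sqrt{\Gamma/\alpha}/(48r)$. $\square$
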